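\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xh}{\hat{\mathbf{x}}_n^*}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Optimal rates for one-shot black-box optimization via marginal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box Optimization via Marginal Means (BOMM), due to Kim, Mak, Schuetz and Poon, minimizes an expensive deterministic simulator from a single set of $n$ runs. Their main theorem concerns a uniform random design and a generalized additive objective with $C^k$ components and an unknown, strictly increasing $C^k$ link. It bounds the optimality gap by $\OO_P(n^{-k/(4k+2)})$. Under the same assumptions on the objective and the design, we construct a BOMM estimator whose gap is $\OO((\log n/n)^k)$ with probability at least $1-n^{-A}$, for every $A>0$. This rate is minimax optimal at that confidence, even if the link is known. We also find the optimal exponent when the link has only $s<k$ derivatives and at least two inputs affect the output: it is $k(s+1)/(k+1)$. For $s=1$ the estimator uses only the ranks of the outputs. No lower bound on the slope of the link is assumed.
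\end{abstract}

\section{Introduction}

A computer experiment replaces a physical trial by a run of a simulator. When a run takes many hours and many processors are available, it is natural to launch all runs at once and to infer a good input afterwards. In this \emph{one-shot} problem one observes $y_i=f(\x_i)$ at design points $\x_1,\dots,\x_n$ in a box $\X\subset\mathbb{R}^d$ and reports a point $\xh$. The loss is the optimality gap
\[
f(\xh)-f(\x^*),\qquad \x^*\in\operatorname*{Argmin}_{\x\in\X}f(\x).
\]

Smoothness alone gives rates that deteriorate quickly with $d$. Kim, Mak, Schuetz and Poon \cite{KMSP} therefore model $f$ as an unknown increasing function of a sum of one-dimensional components. Their BOMM estimator minimizes an estimated marginal mean in each coordinate. When the link and the components have $k\ge2$ continuous derivatives, their Theorem~1 gives a gap of $\OO_P(n^{-k/(4k+2)})$. The exponent is free of $d$, but it stays below $1/4$ however smooth $f$ is. Their marginal means come from a fit designed for noisy data, although the simulator is deterministic.

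We determine the optimal exponent for this problem. Our estimator removes the link by comparing runs whose \emph{outputs} are nearly equal. Such runs are plentiful in every dimension, because outputs lie on a line. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Under the assumptions of \cite{KMSP} on $f$ and the design, the gap is $\OO((\log n/n)^k)$ almost surely and in expectation. For $k=2$, the exponent rises from $1/5$ to $2$.
\item If the link has only $s$ derivatives, $1\le s<k$, and at least two inputs affect the output, then the gap is $\OO((\log n/n)^{\gamma})$ with $\gamma=k(s+1)/(k+1)$. This exponent exceeds $s$, although $f$ itself need only be $C^s$.
\item These exponents are minimax optimal. In (i), the logarithm is also necessary when the failure probability is polynomially small.
\end{enumerate}
We also show that the original estimator of \cite{KMSP} has gap $\OO_P(n^{-(2k-1)/(4k+2)})$.

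Section~\ref{sec:back} reviews the model and earlier rates. Section~\ref{sec:main} gives the estimator, its rate and the lower bounds. Section~\ref{sec:pls} treats the original estimator, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Background and Motivation}\label{sec:back}

We recall the model, survey what is known about it, and show why the optimization problem has to be separated from uniform estimation of $f$.

\subsection{Generalized additive models and marginal means}

After rescaling, $\X=[0,1]^d$. The model is
\begin{equation}\label{eq:gam}
f=\phi\circ h,\qquad h(\x)=h_1(x_1)+\dots+h_d(x_d),
\end{equation}
with $\phi$ strictly increasing. Call input $l$ \emph{active} if $h_l$ is not constant. The transformed marginal mean $m_l(x_l)=\int\phi^{-1}\circ f(\x)\,d\x_{-l}$ equals $h_l(x_l)$ plus a constant, so minimizing each $m_l$ minimizes $f$. A BOMM estimator takes $\hat x^*_{n,l}$ to minimize an estimate $\hat m_l$. It is enough to estimate $m_l$ up to an increasing affine map.

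\subsection{Existing rates}

Horowitz and Mammen \cite{HM07} fit \eqref{eq:gam} to noisy data by penalized least squares and obtain the $L^2$ rate $n^{-k/(2k+1)}$ for $f$. They obtain the same rate for the components if $\phi'$ is bounded away from zero and two inputs are active. The rate in \cite{KMSP} is derived from the first of these results. More recently, Kim and Mak \cite{KM26} proved a posterior contraction rate $(\log n/n)^{1/3}$, in empirical $L^2$ norm, for a noisy version of \eqref{eq:gam} with monotone components. Akhavan and Tsybakov \cite{AT25} minimize additive functions from noisy sequential queries, under strong convexity or a Polyak--{\L}ojasiewicz condition.

For exact data at random points, Bauer et al.\ \cite{BDKKW} obtain the optimal uniform rate $(\log n/n)^{k/d}$ for general $k$-smooth functions. Bauer et al.\ \cite{BHKK} fit structured surrogates by minimizing the largest residual, and avoid the curse of dimensionality in estimating quantiles of the output. Chosen designs make additive structure easier to use; see, for example, \cite{TV}. In particular, if $\phi\in C^k$ and $\phi'>0$, then varying one input at a time reduces our problem to $d$ interpolation problems on a line. A random design offers no such reduction, since no two runs share a coordinate. We know of no earlier work that identifies the optimal optimization rate for \eqref{eq:gam} from exact data on a random design.

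\subsection{A motivating example}\label{sec:ex}

The usual route to an optimization rate is to bound $\|\hat f-f\|_\infty$. Let $d\ge2$, $h(\x)=x_1+\dots+x_d$ and $w=n^{-1/d}$, and compare the links $t$ and $t-w^k(1-t/w)_+^{k+1}$ on $[0,d]$. Both are increasing, with $C^k$ norms bounded in $n$. The two objectives differ only on a set of volume $1/(d!\,n)$, which a uniform design misses with probability at least $1/2$. Their minimum values differ by $n^{-k/d}$. Thus even the number $f(\x^*)$ cannot be estimated faster than $n^{-k/d}$ uniformly over such models. (For a related effect under noise, see \cite[Section~2]{HM07}.) We shall locate the minimizer without estimating $f$ near it.

\section{Marginal Means via Matched Outputs}\label{sec:main}

We first define the estimator. We then state its rate and show that the rate is optimal.

\subsection{The estimator}\label{sec:est}

Fix integers $k\ge2$ and $1\le s\le k$, the smoothness of the components and of the link. Put
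\[
\gamma=\frac{k(s+1)}{k+1},\qquad \nu=\frac{n}{\log n},\qquad b=\nu^{-(s+1)/(k+1)},\qquad \eps=b^k=\nu^{-\gamma},\qquad \delta=\eps^{1/s}.
\]
Then
\begin{equation}\label{eq:bal}
\nu^{s+1}\delta^s b=1,\qquad \nu\delta\le1 .
\end{equation}
The first $\lfloor n/2\rfloor$ runs form the \emph{pilot sample}. From the others, form $B=\lceil\log n\rceil$ disjoint \emph{batches} of $\lfloor n/(2B)\rfloor$ runs. Let $\x^+$ and $\x^-$ be pilot runs with the largest and smallest output.

Let $\mathcal Z$ be the grid that cuts $[0,1]$ into $\lceil1/\eps\rceil$ equal intervals. Let $\mathcal U$ be the space of functions $u(\x)=\sum_l u_l(x_l)$ in which $u_l$ is a $C^{k-1}$ spline of degree $k$ with knots $\mathcal Z$ and $u_l(0)=0$. Write
\[
\|u\|_*=\max_l\max\bigl\{|u_l'(0)|,\dots,|u_l^{(k-1)}(0)|,\|u_l^{(k)}\|_\infty\bigr\}.
\]

\paragraph{The case $s\ge2$.}
A \emph{stencil} is a tuple of runs $S=(i_0,\dots,i_s)$ such that $|y_{i_a}-y_{i_0}-3a\delta|\le\delta$ for $a=1,\dots,s$. Its \emph{anchor} is $\x_{i_0}$. For a function $u$ on $\X$, define the contrast
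\begin{equation}\label{eq:D}
D_Su=u(\x_{i_0})-\sum_{a=1}^s w_a\,u(\x_{i_a}),\qquad w_a=\prod_{\substack{1\le a'\le s\\ a'\ne a}}\frac{y_{i_0}-y_{i_{a'}}}{y_{i_a}-y_{i_{a'}}}.
\end{equation}
The weights sum to one and satisfy $|w_a|\le(3s+1)^{s-1}$. Since $h(\x_i)=\phi^{-1}(y_i)$, the number $D_Sh$ is an interpolation error for $\phi^{-1}$. It is of order $\delta^s=\eps$ wherever $\phi'$ is not small. The identity in \eqref{eq:bal} is chosen so that a batch has about one anchor in a window of width $b$ in a given input.

\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item \emph{Rough slopes.} Let $\tilde f(\x)$ be the output of the pilot run nearest to $\x$. With $\tau=n^{-1/(4d)}/2$, put
\[
G_j(\x)=\bigl(|\tilde f(\x\pm\tau\mathbf e_j)-\tilde f(\x)|/\tau-\sqrt\tau\bigr)_+,
\]
where $\mathbf e_j$ is the $j$-th unit vector and the sign is $+$ exactly when $x_j\le1/2$.

\item \emph{Pilot fit.} Let $\hat u$ solve the linear program that minimizes $t$ over $(u,t)\in\mathcal U\times\mathbb R$, subject to $\|u\|_*\le t$, $u(\x^+)-u(\x^-)=1$, and
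\begin{equation}\label{eq:lp}
\max_j G_j(\x_{i_0})^{2s}\,|D_Su|\le t\eps\quad\text{for every stencil $S$ in the pilot sample.}
\end{equation}

\item \emph{Local refit.} Fix an input $l$, a point $z\in\mathcal Z$ and a batch. For a stencil $S$ in the batch, put $\xi_S=x_{i_0,l}$ and $Y_S=\hat u_l(\xi_S)-D_S\hat u$. Consider all lists of $k$ such stencils whose values $\xi_S$ are at least $b$ apart. The \emph{cost} of a list is the least $K\in[1,\infty]$ such that all its stencils have $|\xi_S-z|\le Kb$ and all their runs have $\max_{j\ne l}G_j\ge1/K$. Take a list of least cost. The \emph{batch estimate} is the value at $z$ of the polynomial of degree less than $k$ through its points $(\xi_S,Y_S)$.

\item \emph{Minimization.} Let $\hat m_l(z)$ be a median of the $B$ batch estimates, and let $\hat x^*_{n,l}$ minimize $\hat m_l$ over $\mathcal Z$.
\end{enumerate}

There is one exception. Suppose that, for some $l$, every $G_j$ with $j\ne l$ vanishes at all pilot runs. Then we skip Step~2 and set the coordinates other than $l$ to zero. For input $l$, Step~3 uses single runs in place of stencils, with the points $(x_{i,l},y_i)$ and no condition on the $G_j$.

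\paragraph{The case $s=1$.}
Here we use only the ordering of the outputs. Omit Step~1 and the exception, and replace \eqref{eq:lp} by
\begin{equation}\label{eq:lp1}
u(\x_i)-u(\x_{i'})\le t\eps\quad\text{for all pilot runs with }y_i<y_{i'}.
\end{equation}
In Step~3, fix an interval $I\subset[0,1]$ of length $b$ that contains $z$, and let
\[
\hat\Omega_l=\Bigl\{\x:\ \max_{j\ne l}|\hat u_j'(x_j)|\ge\tfrac12\max_{j\ne l}\|\hat u_j'\|_\infty\Bigr\}.
\]
A \emph{comparison} is an ordered pair $(i,i')$ of distinct runs of the batch, both in $\hat\Omega_l$, with $x_{i,l}\in I$. A polynomial $P$ \emph{errs} on it if
\[
F_{ii'}(P)=P(x_{i,l})+\sum_{j\ne l}\hat u_j(x_{i,j})-\hat u(\x_{i'})
\]
does not have the sign of $y_i-y_{i'}$. The batch estimate is $P(z)$, where $P$ has the fewest errors among polynomials of degree less than $k$. Step~4 is unchanged.

\medskip
Ties are broken by fixed measurable rules, and a step with no admissible choice returns zero. For fixed $k$, the linear program has size polynomial in $n$ and $d$. Step~3 searches at most $n^{k(s+1)}$ lists, or the faces of an arrangement of at most $n^2$ hyperplanes in $\mathbb R^k$.

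Several ingredients have precedents. The linearity of the model in $(\phi^{-1},h)$ underlies the ACE algorithm \cite{BF}. Removing an unknown function by differencing is used in \cite{Yat}, and Ahn et al.\ \cite{AIPR} remove an invertible link by matching observations with nearly equal fitted responses. Fitting an additive function to a ranking by linear programming is the UTA method \cite{JS}, and counting discordant pairs is the criterion of Han \cite{Han}. A pilot fit followed by one-dimensional refits appears in \cite{HM04}, and the median over batches goes back to \cite{NY}.

\subsection{Optimization rate}

We work under the following assumptions.

\begin{assumption}\label{as:1}
The objective has the form \eqref{eq:gam}, with $h_l\in C^k[0,1]$ and $\phi\in C^s(h(\X))$. If $s<k$, at least two inputs are active.
\end{assumption}
\begin{assumption}\label{as:2}
The link $\phi$ is strictly increasing on $h(\X)$.
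\end{assumption}
\begin{assumption}\label{as:3}
The design points are i.i.d.\ with a density $p$ on $\X$, possibly unknown, such that $0<p_-\le p\le p_+<\infty$.
\end{assumption}

\noindent For $s=k$, these follow from Assumptions 1--3 of \cite{KMSP}. The derivative $\phi'$ may vanish, the components may have flat pieces, and the minimizer need not be unique.

To compare with lower bounds we need a statement that is uniform over a class. Given a reference model $\bar f=\bar\phi\circ\bar h$ satisfying Assumptions \ref{as:1} and \ref{as:2}, let $\mathcal N(M,\eta)$ be the set of models $(\phi,h)$ that satisfy these assumptions and
\begin{gather*}
|\phi^{(i)}|\le M\quad(1\le i\le s),\qquad |h_l^{(i)}|\le M\quad(1\le i\le k,\ 1\le l\le d),\\
\|\nabla f-\nabla\bar f\|_\infty\le\eta,\qquad\|\nabla h-\nabla\bar h\|_\infty\le\eta .
\end{gather*}

\begin{theorem}\label{thm:up}
Under Assumptions \ref{as:1}--\ref{as:3}, for every $A>0$ there are $C$ and $n_0$ such that the estimator of Section~\ref{sec:est} satisfies
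\begin{equation}\label{eq:main}
\PP\left\{f(\xh)-f(\x^*)>C\Bigl(\frac{\log n}{n}\Bigr)^{k(s+1)/(k+1)}\right\}\le n^{-A}\qquad(n\ge n_0).
\end{equation}
In particular, the rate is $(\log n/n)^k$ when $s=k$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each reference model with at least two active inputs there is $\eta>0$ such that, for every $M$ and $A$, the same $C$ and $n_0$ serve for all of $\mathcal N(M,\eta)$.
\item For $s=1$, \eqref{eq:main} holds with $h(\xh)-h(\x^*)$ in place of the gap for every strictly increasing link, continuous or not.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:up} contains the proof.

We note three consequences. First, taking $A=2$ and $A=k$ shows that the rate holds almost surely and in expectation. Second, for $s=k$ it equals the rate for uniform recovery of a $C^k$ function of \emph{one} variable from random points \cite{BDKKW}. The other inputs and the unknown link affect only $C$ and $n_0$, which may depend on $f$ and $d$, as the constants in \cite{KMSP} do. Third, with two active inputs, ranks alone give the exponent $2k/(k+1)\ge4/3$.

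\subsection{Optimality of the rate}

For the lower bounds, let $d\ge2$ and let the design be uniform. Take the reference model
\[
\bar\phi(t)=t,\qquad \bar h(\x)=(x_1-\tfrac12)_+^{k+1}+x_2+\dots+x_d,
\]
and write $\mathcal N=\mathcal N((k+1)!,\eta)$ for any fixed $\eta>0$.

\begin{theorem}\label{thm:low}
There is $c>0$ such that the following hold for every sequence of estimators $\xh$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $e^{-n/2}\le\alpha\le1/4$, some model in $\mathcal N$ with the identity link has
\[
\PP\bigl\{f(\xh)-f(\x^*)\ge c\,(\log(1/\alpha)/n)^k\bigr\}\ge\alpha .
\]
\item For each large $n$, some model in $\mathcal N$ has
\[
\PP\bigl\{f(\xh)-f(\x^*)\ge c\,n^{-k(s+1)/(k+1)}(\log n)^{-s-3}\bigr\}\ge1/3 .
\]
\item If $0<r_n=o(n^{-k})$, there is one fixed model in $\mathcal N$, with the identity link, for which the gap is not $\OO_P(r_n)$.
\end{enumerate}
\end{theorem}
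\noindent Appendix~\ref{app:low} contains the proof.

Part (a) with $\alpha=2n^{-A}$ shows that for $s=k$ the rate in \eqref{eq:main} is optimal, including its logarithm. Part (b) shows that the exponent is optimal for every $s$. Part (c) shows that the exponent $k$ cannot be raised by letting the constants depend on $f$.

\section{The Penalized Least Squares Estimator}\label{sec:pls}

The estimator in Theorem~1 of \cite{KMSP} minimizes each component of the penalized fit $\hat f=\hat\phi\circ\hat h$ of \cite{HM07}, with $\hat\phi$ increasing. The proof given there passes from $L^2$ to $L^\infty$ through the embedding $W^{1,2}(\X)\subset L^\infty(\X)$, which holds only for $d=1$. The conclusion is nevertheless true and can be strengthened. Theorem~2.2 of \cite{HM07}, on which that proof rests, gives
\begin{equation}\label{eq:hm}
\begin{gathered}
\|\hat f-f\|_2=\OO_P(r_n),\\
\|\hat\phi'\|_{L^2(\mathbb R)}+\|\hat\phi^{(k)}\|_{L^2(\mathbb R)}+\sum_l\bigl(\|\hat h_l'\|_2+\|\hat h_l^{(k)}\|_2\bigr)=\OO_P(1)
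\end{gathered}
\end{equation}
for the normalized fit, with $r_n=n^{-k/(2k+1)}$.

\begin{proposition}\label{prop:pls}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $s=k$. Let $\hat f=\hat\phi\circ\hat h$ satisfy \eqref{eq:hm} with $r_n\to0$, where $\hat h$ is additive and $\hat\phi$ is nondecreasing. If $\hat x^*_{n,l}$ minimizes $\hat h_l$ for each $l$, then the gap is $\OO_P(r_n^{1-1/(2k)})$. For $r_n=n^{-k/(2k+1)}$ this is $\OO_P(n^{-(2k-1)/(4k+2)})$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:pls}. It averages over the other inputs before using a Sobolev inequality, so that the inequality is needed only on a line.

\section{Conclusion}\label{sec:conc}

For one-shot minimization of a generalized additive simulator on a random design, the optimal exponent is $k$ when the link is as smooth as the components. With two active inputs and a link that has $s\le k$ derivatives, it is $k(s+1)/(k+1)$. A marginal means estimator attains both.

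Our results concern rates in $n$, and we make no claim about performance at small budgets. The estimator uses $k$ and $s$, and it relies on exact outputs. Our analysis of Step~1 needs $n$ to be at least exponential in $d$. Bounds with polynomial dependence on $d$ remain open. So do the exact logarithmic factors for $s<k$, and for $s=k$ at a fixed confidence level.

\appendix

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

\subsection{Conventions and four lemmas}

Until the last paragraph of this appendix, inputs $1$ and $2$ are active in the reference model, and $(\phi,h)\in\mathcal N(M,\eta)$ with $M\ge1$ and with $\eta$ fixed below. A single model with two active inputs is covered by taking it as its own reference. We shift the argument of $\phi$ so that $h_l(0)=0$. We shall bound $h(\xh)-h(\x^*)$, which suffices because $\phi$ is $M$-Lipschitz. For $s=1$ the estimator depends only on ranks, so we replace $\phi$ and $\bar\phi$ by the identity; this also yields part (b). Hence, in all cases, $f$ has bounded first and second derivatives.

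The positive constants $c,C$ may change from line to line. They depend only on the reference model and on $M,k,d,p_\pm,A$, and $n$ is large in terms of these. An event is \emph{negligible} if its probability is $\OO(n^{-A-1})$. We write $|\cdot|$ for Lebesgue measure.

For $r,\kappa>0$, call a closed box $Q\subset\X$ \emph{regular in direction $j$} if its $j$-th side lies in $[2r,1-2r]$ and $|\partial_jf|\ge\kappa$ at all points of $\X$ within sup-distance $2r$ of $Q$. Let $Q^+$ be the set of points of $\X$ within sup-distance $r$ of $Q$.

For $j=1,2$, choose a nondegenerate closed interval $J_j\subset(0,1)$ on which $\bar h_j'\neq0$. Put $j(1)=2$, and $j(l)=1$ for $l\ne1$. For any $z\in[0,1]$, the function $\bar f$ is strictly monotone along a segment on which $x_l=z$ and only $x_{j(l)}$ varies, over $J_{j(l)}$. So $\partial_{j(l)}\bar f\ne0$ near some interior point of that segment. By compactness, there are finite families $\mathcal Q_l$ of boxes with nonempty interior, and numbers $r,\kappa,\eta>0$, such that for every model in $\mathcal N(M,\eta)$:
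\begin{itemize}
\item $|h_j'|\ge\kappa$ on $J_j$ for $j=1,2$;
\item each $Q\in\mathcal Q_l$ is regular in direction $j(l)$, and its $j(l)$-th side lies in $J_{j(l)}$;
\item the interiors, relative to $[0,1]$, of the $l$-th sides of the boxes in $\mathcal Q_l$ cover $[0,1]$.
\end{itemize}
Finally, put $\Omega_l(\alpha)=\{\x:\max_{j\ne l}|\partial_jf(\x)|\ge\alpha\}$.

\begin{lemma}\label{lem:vol}
Let $U$ be an interval.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $0<\alpha\le1$ and $z\in[0,1]$, the set $\{\x\in\Omega_l(\alpha):x_l=z,\ f(\x)\in U\}$ has $(d-1)$-dimensional measure at most $C\alpha^{-2}|U|$.
\item If $Q$ is regular, $\x^0\in Q$ and $U\subset[f(\x^0)-\kappa r/2,f(\x^0)+\kappa r/2]$, then $|Q^+\cap f^{-1}(U)|\asymp|U|$, with constants that depend on $Q$ only through $r$ and $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $j\ne l$ and a line in direction $j$. Cut the line into at most $C/\alpha$ intervals on which $\partial_jf$ varies by at most $\alpha/2$. On an interval that meets $\{|\partial_jf|\ge\alpha\}$, the function $f$ is monotone with absolute slope at least $\alpha/2$. The preimage of $U$ there has length at most $2|U|/\alpha$. Sum over the intervals, integrate over the lines, and sum over $j$.

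(b) The upper bound follows from $|\partial_jf|\ge\kappa$ on $Q^+$. If $\x_{-j}$ is within a small constant distance of $\x^0_{-j}$, then $|f(x_j^0,\x_{-j})-f(\x^0)|\le\kappa r/2$ and the segment $|x_j-x_j^0|\le r$ through this point lies in $Q^+$. The image of the segment contains $U$, and the slope along it is at most $C$. Integrating over $\x_{-j}$ gives the lower bound.
\end{proof}

The next lemma says that an additive function which is nearly a function of $h$ is nearly an affine function of $h$. It is a stability statement for Pexider's equation. The smoothing in its proof is related to the projection inequalities of Johnson and Barron \cite{JB}. For bounded Borel $u$, define
\[
\rho_Q(u)=\inf_\psi\int_Q|u-\psi\circ h|,\qquad \rho(u)=\sum_l\sum_{Q\in\mathcal Q_l}\rho_Q(u),
\]
where $\psi$ ranges over bounded Borel functions on $\mathbb R$.

\begin{lemma}\label{lem:stab}
If $u(\x)=\sum_lu_l(x_l)$ is bounded and Borel, then
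\[
\min_{\beta,c_1,\dots,c_d}\ \sum_l\|u_l-\beta h_l-c_l\|_1\le C\rho(u).
\]
\end{lemma}

\begin{proof}
Let $\rho'>\rho(u)$. Fix $Q\in\mathcal Q_l$ and $j=j(l)$, and let $I$ and $J$ be the $l$-th and $j$-th sides of $Q$. The interval $T=h_j(J)$ has length at least $c$. By Fubini's theorem we can freeze the other coordinates, and absorb their contributions into $\psi$, so that
\[
R(z,t)=u_l(z)+u_j(h_j^{-1}(t))-\psi(h_l(z)+t)\quad\text{satisfies}\quad\int_{I\times T}|R|\le C\rho'.
\]
Take a smooth probability density $\omega$ supported in the interior of $T$, with $|\omega|+|\omega'|\le C$. Put
\[
\Lambda(y)=\int\psi(y+t)\omega(t)\,dt,\qquad \beta_Q=-\int u_j(h_j^{-1}(t))\,\omega'(t)\,dt.
\]
Then $\Lambda$ is smooth, and
\[
\int R(z,t)\omega(t)\,dt=u_l(z)-\Lambda(h_l(z))+\text{const},\qquad \int R(z,t)\omega'(t)\,dt=\Lambda'(h_l(z))-\beta_Q .
\]
Both functions have $L^1(I)$ norm at most $C\rho'$. The second, multiplied by $h_l'$, is the derivative of $\Lambda\circ h_l-\beta_Qh_l$. That function therefore oscillates by at most $C\rho'$ on $I$. Hence, for some $c_Q$,
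\begin{equation}\label{eq:loc}
\|u_l-\beta_Qh_l-c_Q\|_{L^1(I)}\le C\rho'.
\end{equation}
Since $-\int(\beta t+c')\omega'(t)\,dt=\beta$, we also have, for all real $\beta$ and $c'$,
\begin{equation}\label{eq:slope}
|\beta_Q-\beta|\le C\|u_j-\beta h_j-c'\|_{L^1(J_j)}.
\end{equation}

It remains to join these local statements. Consider the boxes in $\mathcal Q_1$ whose first sides meet the interior of $J_1$ in a nondegenerate interval. Any two are linked by a chain in which consecutive first sides share a nondegenerate subinterval of $J_1$. On such a subinterval $|h_1'|\ge\kappa$, so \eqref{eq:loc} gives $|\beta_Q-\beta_{Q'}|+|c_Q-c_{Q'}|\le C\rho'$. Thus $\|u_1-\beta h_1-c'\|_{L^1(J_1)}\le C\rho'$ for one pair $(\beta,c')$.

Let $l\ne1$. By \eqref{eq:slope}, we may replace $\beta_Q$ by this $\beta$ in \eqref{eq:loc} for all $Q\in\mathcal Q_l$. The constants $c_Q$ of overlapping sides then differ by at most $C\rho'$. So $\|u_l-\beta h_l-c_l\|_1\le C\rho'$ for some $c_l$. In particular this holds for $l=2$. Now \eqref{eq:slope} applies to all of $\mathcal Q_1$, and the same argument gives the bound for $l=1$. Let $\rho'\downarrow\rho(u)$.
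\end{proof}

\begin{lemma}\label{lem:con}
If $s\ge2$, every stencil satisfies $\phi'(h(\x_{i_0}))^{2s}\,|D_Sh|\le C\eps$.
\end{lemma}

\begin{proof}
Put $t_a=h(\x_{i_a})$ and $\alpha=\phi'(t_0)\in[0,M]$. If $\alpha^2\le4M(3s+1)\delta$, use $|D_Sh|\le C$ and $\delta^s=\eps$. Otherwise, note that $\phi'\ge\alpha/2$ on $[t_0,t_0+\alpha/(2M)]\cap h(\X)$. This set contains $t_s$, since otherwise $y_{i_s}-y_{i_0}\ge\alpha^2/(4M)>(3s+1)\delta$. So $\phi^{-1}$ is $C^s$ on $[y_{i_0},y_{i_s}]$. Its $s$-th derivative is a polynomial in $\phi',\dots,\phi^{(s)}$ divided by $(\phi')^{2s-1}$, and is thus bounded by $C\alpha^{1-2s}$. The Lagrange remainder formula gives $|D_Sh|\le C\alpha^{1-2s}\delta^s$.
\end{proof}

\begin{lemma}\label{lem:poi}
Let $R_{q,a}\subset\X$, $0\le a\le s$, be finitely many Borel sets with $\nu|R_{q,a}|\le C$, pairwise disjoint for each fixed $a$. Consider $\lfloor n/(2B)\rfloor$ design points. On an enlarged probability space there are independent random objects $S_q$, each either absent or a tuple of $s+1$ points, such that:
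\begin{enumerate}[label=\textup{(\roman*)}]
\item $S_q$ is present with probability $\asymp\prod_{a=0}^s(\nu|R_{q,a}|)$;
\item given that it is present, its points are independent and uniform on $R_{q,0},\dots,R_{q,s}$;
\item outside an event of probability $e^{-c\nu}$, all these points are distinct members of the given design points.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lfloor n/(2B)\rfloor\asymp\nu$. Extend the points to an infinite i.i.d.\ sequence and take the first $N'$, where $N'$ is an independent Poisson variable with mean $N/2$. Then $\PP(N'>N)\le e^{-c\nu}$. Keep each point $\x$ with probability $p_-/p(\x)$, and give it a uniform random colour in $\{0,\dots,s\}$. The colour classes are independent Poisson processes of constant intensity $\lambda=Np_-/(2s+2)$. If, for every $a$, the set $R_{q,a}$ contains a point of colour $a$, choose one at random from each to form $S_q$. This has probability $\prod_a(1-e^{-\lambda|R_{q,a}|})$. Disjointness gives independence over $q$.
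\end{proof}

\subsection{The pilot fit}

\begin{lemma}\label{lem:pilot}
Outside a negligible event, the pilot sample has the following properties. If $s\ge2$, the exception in Section~\ref{sec:est} does not occur, and
\begin{equation}\label{eq:G}
|\partial_jf|-2\sqrt\tau\le G_j\le|\partial_jf|\quad\text{on $\X$, for all }j.
\end{equation}
For every $s$, we have $\|\hat u\|_*\le C$, and there are $\beta\in[c,C]$ and $c_1,\dots,c_d$ such that the errors $v_l=\hat u_l-\beta h_l-c_l$ satisfy
\[
\sum_l\|v_l\|_1\le C\eps,\qquad \|v_l\|_\infty+\|v_l'\|_\infty\le C\eps^{1/3}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: slopes and feasibility.} Cut $\X$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes. Outside an event of probability $C\sqrt n\,e^{-c\sqrt n}$, each contains a pilot run. Then $\|\tilde f-f\|_\infty\le C\tau^2$, so the difference quotient in $G_j$ is within $C\tau$ of $|\partial_jf|$. This proves \eqref{eq:G}. Every box in $\mathcal Q_1\cup\mathcal Q_2$ contains a pilot run, so the exception does not occur. Also $f(\x^+)-f(\x^-)\ge c$, whence $h(\x^+)-h(\x^-)\asymp1$.

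Define $\tilde h\in\mathcal U$ by letting $\tilde h_l^{(k-1)}$ be the piecewise linear interpolant of $h_l^{(k-1)}$ on $\mathcal Z$, and by matching the lower derivatives at $0$. Then $\|\tilde h\|_*\le M$ and $\|\tilde h-h\|_\infty\le C\eps$. The function $\tilde h/(\tilde h(\x^+)-\tilde h(\x^-))$ is feasible with $t\le C$. For $s=1$ this is immediate. For $s\ge2$ it follows from Lemma~\ref{lem:con}, because $G_j\le M\phi'\circ h$. Hence the optimal $t$ is at most $C$.

Let $\beta,c_1,\dots,c_d$ attain the minimum in Lemma~\ref{lem:stab} for $u=\hat u$. Put $v(\x)=\sum_lv_l(x_l)$ and $E=\sum_l\|v_l\|_1$. Since $E\le C$ and $|h_1'|\ge\kappa$ on $J_1$, the numbers $\beta,c_l$ are bounded. So each $v_l$ has bounded derivatives up to order $k$. Moreover,
\begin{equation}\label{eq:E}
E\le C\rho(\hat u)=C\rho(v).
\end{equation}

\textbf{Step 2: independent contrasts.} Fix $Q\in\mathcal Q_l$ and $j=j(l)$. For the at most $C/\delta$ intervals $W_q=[q\delta,(q+1)\delta)$ that meet $f(Q)$, put
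\begin{equation}\label{eq:R}
R_{q,a}=Q^+\cap f^{-1}(W_q+3a\delta),\qquad0\le a\le s.
\end{equation}
If $s=1$, use instead $R_{q,1}=R_{q,0}\pm(\delta/\kappa)\mathbf e_j$, with the sign of $\partial_jf$ on $Q$. All these sets have volume $\asymp\delta$, by Lemma~\ref{lem:vol}(b). Apply Lemma~\ref{lem:poi} independently to $B$ disjoint parts of the pilot sample. This gives independent tuples $S_\iota$, indexed by the part and by $q$. By \eqref{eq:bal}, each is present with probability $\asymp\delta/b$. Put $H=B/b$. By Chernoff's bound, at most $CH$ are present, outside a negligible event.

If $s\ge2$, a present tuple is a stencil. Put $T_\iota g=D_{S_\iota}g$ and $\ell(t)=|t|$. If $s=1$, a present tuple $(\x,\x')$ has $0<h(\x')-h(\x)\le C\eps$. Put $T_\iota g=g(\x)-g(\x')$ and $\ell(t)=t_+$. For absent tuples put $T_\iota=0$. For deterministic $g$, define
\[
\Sigma(g)=\sum_\iota\ell(T_\iota g),\qquad\mu(g)=\EE\,\Sigma(g).
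\]
Below we evaluate these functionals at the random function $v$. Outside a negligible event, both are $CH$-Lipschitz in the uniform norm, and
\begin{equation}\label{eq:Sig}
\Sigma(v)\le CH\eps .
\end{equation}
Indeed, $T_\iota v=T_\iota\hat u-\beta T_\iota h$. We have $\ell(T_\iota\hat u)\le C\eps$ by \eqref{eq:lp} and \eqref{eq:G}, or by \eqref{eq:lp1}. We also have $|T_\iota h|\le C\eps$, by Lemma~\ref{lem:con} if $s\ge2$ and by construction if $s=1$.

Next, every $C$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:mu}
\mu(g)\ge H\{c\rho_Q(g)-C\eps\}.
\end{equation}
For $s\ge2$, condition on the presence of $S_\iota$ and on its points other than the anchor $\x$. The sum in \eqref{eq:D} is then a polynomial in $f(\x)$, hence a function of $h(\x)$. So
\[
\EE\,\ell(T_\iota g)\ge \frac cb\inf_\psi\int_{R_{q,0}}|g-\psi\circ h|.
\]
For $s=1$, given presence, $\x'$ is a translate by $\OO(\eps)$ of an independent copy $\x''$ of $\x$. By symmetry,
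\[
\EE(g(\x)-g(\x'))_+\ge\tfrac12\EE|g(\x)-g(\x'')|-C\eps .
\]
Conditioning on $\x''$ gives the same lower bound as before, less $C\eps\delta/b$. The sets $R_{q,0}$ cover $Q$ and have disjoint images under $h$, so the functions $\psi$ for different $q$ can be combined into one. Summing over $\iota$ proves \eqref{eq:mu}.

\textbf{Step 3: uniform deviations.} We use a symmetrization argument familiar from the sampling of subspaces of $L^1$ \cite{Tal}. Fix $\zeta\in(0,1)$ and let $L=\lfloor c_*/b\rfloor$, with $c_*\in(0,1)$ to be chosen. Let $V$ be the space of additive functions whose components are polynomials of degree less than $k$ on each of $L$ equal intervals. It is spanned by the set $\mathcal B$ of the $dkL$ functions
\[
\x\mapsto L(Lx_{l'}-q')^i\,\mathbf 1\{q'\le Lx_{l'}<q'+1\},\qquad 1\le l'\le d,\quad0\le q'<L,\quad0\le i<k,
\]
where the last interval is taken to be closed. By integrating out all coordinates but one, we can write any $g\in V$ with components of $L^1$ norm at most $2\|g\|_1$. Norms on polynomials of degree less than $k$ are equivalent. So $g$ is a combination of elements of $\mathcal B$ whose absolute coefficients sum to at most $C\|g\|_1$. For $g\in\mathcal B$ we have $|T_\iota g|\le CL$, and Lemma~\ref{lem:poi} gives
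\[
\sum_\iota\EE(T_\iota g)^2\le CH\sum_a\sum_q\int_{R_{q,a}}g^2\le CHL .
\]

Let $Z=\sup|\Sigma(g)-\mu(g)|$, over $g\in V$ with $\|g\|_1\le1$. Let $\sigma_\iota$ be independent random signs. The function $\ell$ is $1$-Lipschitz with $\ell(0)=0$. So the symmetrization and contraction inequalities \cite[Lemma~6.3 and Theorem~4.12]{LT} give $\EE\Phi(Z)\le\EE\Phi(4\sup_g|\sum_\iota\sigma_\iota T_\iota g|)$ for every convex increasing $\Phi\ge0$. For $0<\lambda\le1/L$ it follows that
\[
\EE e^{\lambda Z}\le2\sum_{g\in\mathcal B}\prod_\iota\EE\cosh(C\lambda T_\iota g)\le2dkL\exp(C_0\lambda^2HL),
\]
where $C_0\ge1$ depends on neither $\zeta$ nor $c_*$. Taking $\lambda=\zeta/(2C_0L)$ gives
\[
\PP(Z>\zeta H)\le2dkL\exp\{-\zeta^2B/(4C_0c_*)\}.
\]
Since $B\ge\log n$ and $L\le n$, this event is negligible once $c_*=c_*(\zeta)$ is small enough.

\textbf{Step 4: conclusion.} Piecewise Taylor expansion gives $g\in V$ with $\|g-v\|_\infty\le CL^{-k}\le C_\zeta\eps$. By \eqref{eq:mu}, Step~3 and \eqref{eq:Sig},
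\[
c\rho_Q(v)-C\eps\le\frac{\mu(v)}H\le\frac{\Sigma(v)}H+\zeta\|g\|_1+C_\zeta\eps\le\zeta E+C_\zeta\eps .
\]
Sum over the finitely many boxes and use \eqref{eq:E}. We obtain $E\le C\zeta E+C_\zeta\eps$, with $C$ independent of $\zeta$. A small fixed $\zeta$ gives $E\le C\eps$.

Comparing $v_l$ with its tangent line at $z$, on an interval of length $w\le1$ containing $z$, gives $w|v_l(z)|+w^2|v_l'(z)|\le C(\|v_l\|_1+w^3)$. The choice $w=\eps^{1/3}$ yields the uniform bounds. Finally, $1=\beta\{h(\x^+)-h(\x^-)\}+\OO(\eps^{1/3})$, so $\beta\ge c$.
\end{proof}

\subsection{The local refit}

Condition on a pilot sample with the properties in Lemma~\ref{lem:pilot}. Put $\theta_l=\beta h_l+c_l$, and again write $v(\x)=\sum_lv_l(x_l)$.

\begin{lemma}\label{lem:local}
For every $\alpha>0$ there is $C_\alpha$ such that, for all large $n$ and all $l$ and $z$, each batch estimate is within $C_\alpha\eps$ of $\theta_l(z)$ with conditional probability at least $1-\alpha$.
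\end{lemma}

\begin{proof}[Proof for $s\ge2$]
We first find a list of bounded cost. Choose $Q\in\mathcal Q_l$ whose $l$-th side contains $z$, and fix $K_0\ge1$. For large $n$, this side contains $k$ intervals of length $K_0b$, at least $b$ apart and within $2kK_0b$ of $z$. For each such interval $I'$, apply Lemma~\ref{lem:poi} to the sets \eqref{eq:R}, with $R_{q,0}$ replaced by $Q\cap\{x_l\in I'\}\cap f^{-1}(W_q)$. These new sets have total volume at least $cK_0b$. The probabilities of presence therefore sum to at least $cK_0\,\nu b(\nu\delta)^s=cK_0$. So, outside an event of probability $k(e^{-cK_0}+e^{-c\nu})$, each interval contains $\xi_S$ for a stencil $S$ of the batch that lies in $Q^+$. Choose $K_0$ so that this probability is at most $\alpha/2$. By \eqref{eq:G}, the least cost is then at most $K=\max\{2kK_0,2/\kappa\}$.

Let $\mathcal T$ be the set of all stencils of the batch that have $|\xi_S-z|\le Kb$ and all runs in $\Omega_l(1/K)$. By \eqref{eq:G}, it contains every stencil of every list of cost at most $K$. Since $D_S$ annihilates constants,
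\[
Y_S-\theta_l(\xi_S)=-\beta D_Sh-\sum_{j\ne l}v_j(x_{i_0,j})+\sum_{a=1}^sw_av(\x_{i_a}).
\]
The term $v_l(\xi_S)$ has cancelled. By Lemma~\ref{lem:con}, every $S\in\mathcal T$ satisfies
\[
|Y_S-\theta_l(\xi_S)|\le C_K\eps+C\mathcal E_S,\qquad\mathcal E_S=\sum_{j\ne l}|v_j(x_{i_0,j})|+\sum_{a=1}^s|v(\x_{i_a})|.
\]
We claim that
\begin{equation}\label{eq:first}
\EE\sum_{S\in\mathcal T}\mathcal E_S\le C_K\,\nu^{s+1}b\,\delta^s\sum_j\|v_j\|_1\le C_K\eps .
\end{equation}
There are at most $\nu^{s+1}$ tuples of distinct runs, and all outputs of a stencil lie within $C\delta$ of each other. For the term $|v_j(x_{i_0,j})|$, first integrate over the $s$ runs other than the anchor. Each contributes $C_K\delta$, by Lemma~\ref{lem:vol}(a). The anchor then contributes $C_Kb\|v_j\|_1$, because $j\ne l$. For the term $|v(\x_{i_a})|$, integrate over $\x_{i_a}$ last. By Lemma~\ref{lem:vol}(a), the anchor contributes $C_Kb\delta$ and each of the other $s-1$ runs contributes $C_K\delta$. This proves \eqref{eq:first}.

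By Markov's inequality, with probability at least $1-\alpha/2$ we have $|Y_S-\theta_l(\xi_S)|\le C_\alpha\eps$ for all $S\in\mathcal T$. The selected nodes are $b$-separated and within $Kb$ of $z$, so each Lagrange weight at $z$ is at most $K^{k-1}$ in absolute value. The interpolation error for $\theta_l$ is at most $C(Kb)^k=CK^k\eps$. The lemma follows.
\end{proof}

\begin{proof}[Proof for $s=1$]
Here $f=h$, $\nu^2b\eps=1$ and $\nu\eps\to0$. By Lemma~\ref{lem:pilot}, $\max_{j\ne l}\|\hat u_j'\|_\infty\ge c$ and $\hat\Omega_l\subset\Omega_l(c)$. The functions $\hat u_j'$ are $C$-Lipschitz. So $\hat\Omega_l$ contains a slab $\{x_j\in J\}$, where $j\ne l$ and $J$ is an interval of length $c$ on which $|h_j'|\ge c$. The middle fifth of this slab is a regular box $Q$ with $Q^+\subset\hat\Omega_l$, for new values $r,\kappa\ge c$.

Let $P^*$ be the Taylor polynomial of $\theta_l$ at $z$ of degree $k-1$. For a comparison $(i,i')$, put $\Delta=h(\x_i)-h(\x_{i'})$. Then
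\[
|F_{ii'}(P^*)-\beta\Delta|\le\mathcal E_1+\mathcal E_2,\qquad\mathcal E_1=C\eps+\sum_{j'\ne l}|v_{j'}(x_{i,j'})|,\qquad\mathcal E_2=|v(\x_{i'})|.
\]
Call the comparison \emph{reliable} if $\beta|\Delta|>\mathcal E_1+\mathcal E_2$. In that case $P^*$ does not err, and $|F_{ii'}(P^*)|<2\beta|\Delta|$. An unreliable comparison has $\beta|\Delta|\le2\mathcal E_1$ or $\beta|\Delta|\le2\mathcal E_2$. Apply Lemma~\ref{lem:vol}(a), integrating first over $\x_{i'}$ in the former case and first over $\x_i$ in the latter. The expected number of unreliable comparisons is at most $C\nu^2b\eps=C$. So, with probability at least $1-\alpha/2$, there are at most $K_0=2C/\alpha$ of them.

Cut $I$ into $4k^2$ equal subintervals. Fix one of them, $I'$, a sign $\sigma$, and $K\ge1$. For the intervals $W_q=[qK\eps,(q+1)K\eps)$ that meet $h(Q)$, apply Lemma~\ref{lem:poi} to
\[
R_{q,0}=Q\cap\{x_l\in I'\}\cap h^{-1}(W_q),\qquad R_{q,1}=Q^+\cap h^{-1}(W_q-\sigma K\eps).
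\]
For large $n$ these sets have volume at most $1/\nu$. By Lemma~\ref{lem:vol}(b), the number of present pairs is a sum of independent indicators with mean at least $c\nu^2bK\eps=cK$, where $c$ does not depend on $K$. By Chebyshev's inequality we can choose $K$ so that the following holds with probability at least $1-\alpha/2$: for every $I'$ and $\sigma$, more than $2K_0$ comparisons have $x_{i,l}\in I'$ and $0<\sigma\Delta<2K\eps$.

Suppose both events hold, and let $P$ have degree less than $k$ and $\sup_I|P-P^*|>8\beta K\eps$. Markov's inequality for polynomials gives $\sup_I|(P-P^*)'|\le2k^2b^{-1}\sup_I|P-P^*|$. So there are $I'$ and $\sigma$ with $\sigma(P-P^*)<-4\beta K\eps$ throughout $I'$. Each reliable comparison among those just found for $(I',\sigma)$ has $\sigma F_{ii'}(P)<0<\sigma\Delta$. Thus $P$ errs more than $K_0$ times, while $P^*$ errs at most $K_0$ times. The selected polynomial is therefore within $8\beta K\eps$ of $P^*$ on $I$, and $P^*(z)=\theta_l(z)$.
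\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof (Theorem \ref{thm:up})]
Apply Lemma~\ref{lem:local} with $4\alpha=e^{-2(A+k+1)}$. Given the pilot sample, the batches are independent. The probability that at least half of the batch estimates miss $\theta_l(z)$ by more than $C_\alpha\eps$ is at most $2^B\alpha^{B/2}\le n^{-A-k-1}$. There are at most $Cn^k$ pairs $(l,z)$. So, outside a negligible event,
\[
\max_l\max_{z\in\mathcal Z}|\hat m_l(z)-\beta h_l(z)-c_l|\le C\eps .
\]
Since $\beta\ge c$ and $\mathcal Z$ has mesh at most $\eps$, we get $h_l(\hat x^*_{n,l})-\min h_l\le C\eps$. Summing over $l$ proves \eqref{eq:main}, (a) and (b) when two inputs are active.

If fewer than two inputs are active, then $s=k$ and $b=1/\nu$. A constant $f$ has zero gap. Otherwise $f$ is a nonconstant $C^k$ function of one input $x_l$. The proof of \eqref{eq:G} still applies. It shows that, outside a negligible event, the exception occurs for this $l$ and no other. An interval of length $K_0b$ contains the $l$-th coordinate of a run of a given batch with probability at least $1-e^{-cK_0}$. As above, with probability at least $1-\alpha$ the least cost is bounded, and the batch estimate is then within $C_\alpha\eps$ of the value of $f$ at $x_l=z$. The same median argument gives \eqref{eq:main}.
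\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. For $0<w\le1/24$, define the well
\[
g_{z,w}(\x)=c_0w^k\chi((x_1-z)/w).
\]
Choose $c_0>0$ so small that its derivatives of orders $1,\dots,k$ are bounded by $\min\{1,\eta\}/4$. Put $g^-=g_{1/8,w}$, $g^+=g_{3/8,w}$ and $h^\pm=\bar h-g^\pm$. The two wells have disjoint supports in $\{0<x_1<1/2\}$, where $\bar h_1=0$. A point outside the support of $g^\pm$ has $h^\pm(\x)-\min h^\pm\ge c_0w^k$. Parts (a) and (c) use the classical device of hiding a well between the design points, as in \cite{Bull}. In part (b) the well may contain many design points, and a random link conceals it.

\begin{proof}[Proof of (a)]
Take $w=\log(1/(2\alpha))/(12n)$, so that $\log(1/\alpha)/(24n)\le w\le1/24$. The design misses both supports with probability at least $(1-6w)^n\ge e^{-12wn}=2\alpha$. On this event $h^+$ and $h^-$ give the same data, and $\xh$ misses at least one support. So, for one of the two signs, the gap is at least $c_0w^k$ with probability at least $\alpha$.
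\end{proof}

\begin{proof}[Proof of (b)]
Define $w$ by $w^{k+1}n^{s+1}(\log n)^{s+3}=1$.

\textbf{Step 1: a prior on links.} Let $\Psi(t)$ be the vector with entries
\[
c_1(j+1)^{-2}2^{-js}(2^jt-q)^a\chi(2^jt-q),\qquad0\le j\le\lceil4\log_2n\rceil,\quad0\le q\le2^jd,\quad0\le a<s.
\]
Put $\phi_\vartheta(t)=t+\langle\vartheta,\Psi(t)\rangle$, where $\vartheta$ is a standard Gaussian vector. At each $t$, at most $3s$ entries of level $j$ are nonzero, and their derivatives up to order $s$ are bounded by $Cc_1(j+1)^{-2}$. In particular, $\Psi$ is $C$-Lipschitz in the Euclidean norm. The largest absolute coefficient of level $j$ has mean at most $C\sqrt{j+1}$, so $\EE\|\phi_\vartheta-\bar\phi\|_{C^s}\le Cc_1$. For a small fixed $c_1>0$, with probability at least $0.9$ we therefore have $\phi_\vartheta'\ge1/2$ and $(\phi_\vartheta,h^\pm)\in\mathcal N$. Call such $\vartheta$ \emph{admissible}.

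\textbf{Step 2: changing one output.} Put $t_i=\bar h(\x_i)\in[0,d]$. These variables are i.i.d.\ with density at most $1$. So the event $\mathcal S$ that they are $n^{-3}$-separated has probability at least $1-1/n$. Work on $\mathcal S$. Let $r_{i1}\le\dots\le r_{is}$ be the distances from $t_i$ to its $s$ nearest neighbours among the other $t_{i'}$. We claim that there is a vector $\mathbf a_i$ with
\begin{equation}\label{eq:card}
\langle\mathbf a_i,\Psi(t_{i'})\rangle=\mathbf 1\{i=i'\}\quad\text{for all }i',\qquad\|\mathbf a_i\|\le\frac{C(\log n)^2}{r_{i1}\cdots r_{is}} .
\end{equation}
Let $j\ge0$ be the least integer with $2^{1-j}\le r_{is}$. Then $j\le\lceil4\log_2n\rceil$ and $2^jr_{is}\le C$. Put $q=\lfloor2^jt_i\rfloor$. The function $\chi(2^jt-q)$ equals $1$ at $t_i$, and vanishes at every other $t_{i'}$ except possibly the $s-1$ nearest. Multiply it by the polynomial of degree $s-1$ that equals $1$ at $t_i$ and vanishes at those $s-1$ points. In the variable $2^jt-q$, this polynomial has bounded roots, and coefficients bounded by $C\prod_{a=1}^{s-1}(2^jr_{ia})^{-1}$. The product thus equals $\langle\mathbf a_i,\Psi(t)\rangle$ for a vector with $\|\mathbf a_i\|\le C(j+1)^22^j/\prod_{a=1}^{s-1}r_{ia}$. This proves \eqref{eq:card}.

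\textbf{Step 3: the well is undetectable.} Fix a sign and put $t_i'=h^\pm(\x_i)$. Define
\[
\vartheta'=\vartheta+\sum_i\mathbf a_i\{\phi_\vartheta(t_i')-\phi_\vartheta(t_i)\}=(\mathbf I+\mathbf D)\vartheta+\mathbf m,
\]
where $\mathbf D=\sum_i\mathbf a_i\{\Psi(t_i')-\Psi(t_i)\}^\top$ and $\mathbf m=\sum_i\mathbf a_i(t_i'-t_i)$. By \eqref{eq:card}, $\phi_{\vartheta'}(t_i)=\phi_\vartheta(t_i')$ for all $i$. That is, $(\phi_\vartheta,h^\pm)$ and $(\phi_{\vartheta'},\bar h)$ give the same data. With $\|\cdot\|_F$ the Frobenius norm,
\[
\Gamma:=\|\mathbf D\|_F+\|\mathbf m\|\le C\sum_ig^\pm(\x_i)\|\mathbf a_i\|.
\]
On $\mathcal S$, the number $1/(r_{i1}\cdots r_{is})$ is at most the sum, over distinct $i_1,\dots,i_s$ different from $i$, of
\[
\prod_{a=1}^s\frac{\mathbf 1\{|t_i-t_{i_a}|\ge n^{-3}\}}{|t_i-t_{i_a}|}.
\]
Given $\x_i$, this sum has mean at most $(Cn\log n)^s$. Since $\EE g^\pm(\x_i)\le Cw^{k+1}$, we obtain
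\[
\EE[\Gamma\mathbf 1_{\mathcal S}]\le Cw^{k+1}n^{s+1}(\log n)^{s+2}=C/\log n .
\]
Fix a design in $\mathcal S$. If $\Gamma\le1/2$, the Kullback--Leibler divergence of the law of $\vartheta'$ from that of $\vartheta$ is
\[
\tfrac12\|\mathbf m\|^2+\tfrac12\|\mathbf D\|_F^2+\operatorname{tr}\mathbf D-\log\det(\mathbf I+\mathbf D)\le2\Gamma^2 .
\]
Here we expanded the logarithm and used $|\operatorname{tr}\mathbf D^i|\le\|\mathbf D\|_F^i$ for $i\ge2$. By Pinsker's inequality, the total variation distance between the two laws is at most $2\Gamma$; this bound is trivial if $\Gamma>1/2$. Averaging over the design, the law of the data under $(\phi_\vartheta,h^\pm)$, with $\vartheta$ random, is within $C/\log n$ of its law under $(\phi_\vartheta,\bar h)$.

\textbf{Step 4: conclusion.} Under $(\phi_\vartheta,\bar h)$, one of the two supports is missed by $\xh$ with probability at least $1/2$. For that sign, under $(\phi_\vartheta,h^\pm)$, the support is missed and $\vartheta$ is admissible with probability at least $0.4-C/\log n>1/3$. Hence, for some admissible $\vartheta$, the gap is at least $c_0w^k/2$ with probability at least $1/3$. Finally, $w^k\ge n^{-\gamma}(\log n)^{-s-3}$.
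\end{proof}

\begin{proof}[Proof of (c)]
Choose $n_1<n_2<\cdots$ with $n_{q+1}\ge6n_q$ and $r_{n_q}\le4^{-q}n_q^{-k}$. Put $w_q=1/(24n_q)$. For independent fair bits $\sigma_q\in\{0,1\}$, define $z_0=0$, $z_q=z_{q-1}+(1+3\sigma_q)w_q$, and
\[
f^\sigma=\bar h-\sum_{q\ge1}2^{-q}g_{z_q,w_q}.
\]
The series converges in $C^k$, so $f^\sigma$, with the identity link, is in $\mathcal N$. Each well after the first is supported in the flat bottom of the previous one. So a point outside the $q$-th support has gap at least $c_02^{-q}w_q^k\ge c2^qr_{n_q}$.

Condition on $\sigma_1,\dots,\sigma_{q-1}$. With probability at least $3/4$, none of the $n_q$ design points has its first coordinate in $(z_{q-1},z_{q-1}+6w_q)$. The data then do not depend on $\sigma_q,\sigma_{q+1},\dots$, and the two possible $q$-th supports are disjoint. Let $\pi_q(\sigma)$ be the probability, under $f^\sigma$, that the gap at sample size $n_q$ is at least $c2^qr_{n_q}$. We have shown that $\EE\pi_q(\sigma)\ge3/8$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_q\pi_q(\sigma)\ge3/8$.
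\end{proof}

\section{Proof of Proposition \ref{prop:pls}}\label{app:pls}

\begin{proof}
Put $F_l(x_l)=\int f\,d\x_{-l}$ and $\hat F_l(x_l)=\int\hat f\,d\x_{-l}$. By Jensen's inequality, $\|\hat F_l-F_l\|_2=\OO_P(r_n)$.

We claim that $\|\hat F_l^{(k)}\|_2=\OO_P(1)$. It suffices to bound this norm in terms of the norms in the second line of \eqref{eq:hm}, and by approximation we may assume that $\hat\phi$ and the $\hat h_j$ are smooth. Their derivatives of orders $1,\dots,k-1$ are uniformly bounded, by the one-dimensional Sobolev inequality. By the chain rule,
\[
\partial_l^k\hat f=\hat\phi^{(k)}(\hat h)(\hat h_l')^k+\hat\phi'(\hat h)\hat h_l^{(k)}+\text{bounded terms}.
\]
Fix $\x_{-l}$. The second term is bounded in $L^2(dx_l)$. For the first, put $\Theta(t)=\int_{-\infty}^t(\hat\phi^{(k)})^2$, which is bounded. Integration by parts gives
\[
\int_0^1\hat\phi^{(k)}(\hat h)^2(\hat h_l')^{2k}\,dx_l=\bigl[\Theta(\hat h)(\hat h_l')^{2k-1}\bigr]_0^1-(2k-1)\int_0^1\Theta(\hat h)(\hat h_l')^{2k-2}\hat h_l''\,dx_l,
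\]
and the right side is bounded. Averaging over $\x_{-l}$ proves the claim.

On $[0,1]$, the Gagliardo--Nirenberg inequality reads
\[
\|g\|_\infty\le C\bigl(\|g\|_2^{1-1/(2k)}\|g^{(k)}\|_2^{1/(2k)}+\|g\|_2\bigr).
\]
Since $\hat\phi$ is nondecreasing, $\hat x^*_{n,l}$ minimizes $\hat F_l$. Therefore
\[
F_l(\hat x^*_{n,l})-\min F_l\le2\|\hat F_l-F_l\|_\infty=\OO_P(r_n^{1-1/(2k)}).
\]
Inactive inputs do not affect the gap. If $l$ is the only active input, then $f(\x)=F_l(x_l)$ and we are done. If $l$ is one of several active inputs, write $F_l=\Phi_l\circ h_l$, where
\[
\Phi_l(t)=\int\phi\Bigl(t+\sum_{j\ne l}h_j(x_j)\Bigr)d\x_{-l}.
\]
The argument of $\phi$ ranges over a nondegenerate interval, on which $\phi'\ge0$ is continuous and not identically zero. So $\Phi_l'$ is continuous and positive on the compact interval $h_l([0,1])$, and hence bounded below there. It follows that $h_l(\hat x^*_{n,l})-\min h_l=\OO_P(r_n^{1-1/(2k)})$. Sum over $l$ and use that $\phi$ is Lipschitz on $h(\X)$.
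\end{proof}

\end{document}
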